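\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\id}{\boldsymbol{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hc}{\mathrm{h.c.}}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Optimal time for the indirect stabilization\\ of large quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast an $N$-level system can be driven to a pure state by a static coupling with one controlled ancilla qubit, whose fixed Markovian noise is the only source of dissipation. The noise operators are assumed to be simultaneously triangularizable and not all normal, as stabilization requires. For every target, every system Hamiltonian and every fixed $\varepsilon\in(0,1)$, the least time needed to reach fidelity $1-\varepsilon$ from all initial states is
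\[
\frac{\ln N}{C}+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{V\ln N}{C^3}}+o\big(\sqrt{\ln N}\big),\qquad N\to\infty .
\]
Here $\Phi$ is the normal distribution function, and $C,V$ come from a maximization over the Bloch ball. No time-dependent Hamiltonian improves either term. The coupling that attains them is explicit, with norm polynomial in $\ln N$ and in the norm of the system Hamiltonian; it is not required to be spatially local. For amplitude damping at rate $\gamma$, the optimal time per qubit tends to about $2.489/\gamma$.
\end{abstract}

\section{Introduction}

Markovian dissipation can make a chosen quantum state globally attractive \cite{reservoir,TiVi09,SchirmerWang10}. Chittaro \cite{C26a,C26b} studies an indirect version of this task. The system of interest is neither damped nor controlled, and it interacts with a noisy ancilla qubit. The noise and the Hamiltonian of the system are given, and one designs a constant coupling and constant controls on the ancilla. The paper \cite{C26b} gives necessary conditions for stabilization in every dimension $N$, and stabilizing couplings for $N=2$.

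In this architecture all the entropy of the system has to leave through a single qubit. The present paper asks how long this must take when $N$ is large, and how much time is lost by keeping the coupling constant.

For every ancilla noise that meets the necessary conditions of \cite{C26b}, and at any fixed error, we find the first two terms of the optimal time as $N\to\infty$ (Theorem~\ref{thm:main}). They are of order $\ln N$ and $\sqrt{\ln N}$, and depend on the noise only. To this accuracy nothing is lost: a constant coupling is as fast, from every initial state, as the best time-dependent Hamiltonian of the composite system is from the completely mixed state. Throughout, the coupling may act on the whole system, and no measurements or further ancillas are allowed.

The closest work on the control side is that of Bergholm, Wilhelm and Schulte-Herbr\"uggen \cite{BWS}, who use switchable amplitude damping on one of $n$ qubits. Their explicit cooling protocol spends a time of order $n\ln n$ on damping alone, and they observe numerically that it can be improved. Our result gives the asymptotic optimum for this noise when the Hamiltonian is unconstrained. Malvetti \cite{Malvetti} characterizes the noises that allow cooling under unrestricted Hamiltonian control, and finds time-optimal protocols for some systems of dimension at most four. Johnson, Ticozzi and Viola \cite{JTV} stabilize states in finitely many steps by alternating a dissipative map with unitaries. For constant short-range couplings to one damped spin, the time scales reported in \cite{Ragh,BeerBurgarth} grow roughly as $n^3$; that setting is more restrictive than ours.

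The leading constant $C$ has a known counterpart in thermodynamics. Navascu\'es and Garc\'ia-Pintos \cite{NGP} proved that the largest free energy gain of a channel is additive, and equals the work per use that can be distilled from it with catalysts and sequences of gates; see also \cite{FBB}. Our $C$ is the infinitesimal version of their quantity at zero Hamiltonian, and the bound by $C$ on the rate of entropy decrease follows from their argument. What is new here, to our knowledge, is the sharp second-order bound on the fidelity and its attainment by an autonomous dynamics. Expansions of this form go back to Strassen's work on coding \cite{Strassen}. The abrupt convergence that they describe is a cutoff, a phenomenon studied for other quantum Markov processes in \cite{KRW}.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:rate} introduces the constants $C$ and $V$. Section~\ref{sec:lower} proves the lower bound on the time. Section~\ref{sec:upper} constructs a coupling that matches it. Section~\ref{sec:example} computes the constants for amplitude damping. The proofs of four auxiliary lemmas are collected in the appendices.

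\section{Statement of the problem}\label{sec:problem}

The ancilla $\mathbf A$ and the system $\mathbf S$ are described by a density matrix $\rho$ on $\mathbb C^2\otimes\mathbb C^N$, $N\ge2$, which obeys
\begin{equation}\label{eq:GKSL}
\dot\rho=-\ii[H,\rho]+\mathcal D(\rho),\qquad
\mathcal D(\rho)=\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big),\qquad L_k=\ell_k\otimes\id_N .
\end{equation}
The $\ell_k$ are finitely many $2\times2$ matrices, independent of $N$. We write $\mathcal D_A$ for the dissipator they define on $\mathbb C^2$. We always assume the following.
\begin{itemize}
\item[(D)] In some orthonormal basis $e_0,e_1$ of $\mathbb C^2$ all the $\ell_k$ are upper triangular, and $\gamma=\sum_k|\langle e_0|\ell_k|e_1\rangle|^2$ is positive.
\end{itemize}
Equivalently, the $\ell_k$ are simultaneously triangularizable and not all normal. Both conditions are necessary for stabilization \cite{C26a,C26b}.

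We are given a traceless Hermitian matrix $h_S$ on $\mathbb C^N$ and a unit vector $\psi_*\in\mathbb C^N$. As in \cite{C26b}, the designer chooses a constant Hamiltonian
\[
H=h_A\otimes\id_N+H_I+\id_2\otimes h_S,\qquad \tr_AH_I=0,\quad\tr_SH_I=0,
\]
where the traceless matrix $h_A$ includes the three constant controls and is therefore free. These are exactly the Hermitian matrices with $\tr_AH=2h_S$, and we call them \emph{admissible}. The fidelity of a solution is
\[
F(t)=\langle\psi_*|\tr_A\rho(t)|\psi_*\rangle .
\]
An admissible $H$ is \emph{stabilizing} if $F(t)\to1$ for every initial state. Our problem is the following.

\smallskip\noindent
\textbf{(T)} \emph{Given $\varepsilon\in(0,1)$, find the infimum $T_N(\varepsilon)$ of the times $t$ for which some stabilizing $H$ gives $F(t)\ge1-\varepsilon$ for every initial state.}
\smallskip

For comparison, let $T_N^{\rm td}(\varepsilon)$ be the infimum of the times $t$ for which some locally integrable Hermitian $H(\cdot)$, with no constraint on its form or size, gives $F(t)\ge1-\varepsilon$ from the single state $\rho(0)=\id_{2N}/(2N)$. Clearly $T_N^{\rm td}\le T_N$.

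Adding a multiple of $\id_2$ to $\ell_k$ amounts to a fixed change of $h_A$. We may and do assume that
\begin{equation}\label{eq:dark}
\ell_ke_0=0\quad\text{for all }k .
\end{equation}

\subsection{Notations}

We use $\|\cdot\|$ for the operator norm and set $\Lambda=\sum_k\|\ell_k\|^2$ and $\mu=1+\|h_S\|$. The letter $K$ denotes positive constants that depend only on the $\ell_k$ and may change from line to line; the same holds for the constants in $O(\cdot)$. Finally, $\xi$ is a standard normal variable and $\Phi$ is its distribution function.

\section{The entropy extraction rate}\label{sec:rate}

Write an invertible state of the ancilla as $\sigma=(1-p)\kb{u_0}{u_0}+p\kb{u_1}{u_1}$, with $u_0,u_1$ orthonormal and $0<p\le1/2$. Set
\[
\beta=\ln\frac{1-p}{p},\qquad
\gamma_\downarrow=\sum_k|\langle u_0|\ell_k|u_1\rangle|^2,\qquad
\gamma_\uparrow=\sum_k|\langle u_1|\ell_k|u_0\rangle|^2,
\]
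and
\begin{equation}\label{eq:cv}
c(\sigma)=\beta\big(p\gamma_\downarrow-(1-p)\gamma_\uparrow\big),\qquad
v(\sigma)=\beta^2\big(p\gamma_\downarrow+(1-p)\gamma_\uparrow\big).
\end{equation}
Thus $c(\sigma)=\tr[\mathcal D_A(\sigma)\ln\sigma]$ is the rate at which the noise lowers the entropy of $\sigma$. The normalization \eqref{eq:dark} affects neither $c$ nor $v$.

Both functions belong to a larger family. Let $\omega=\sum_j\omega_j\kb jj$ be the spectral decomposition of a positive definite matrix on $\mathbb C^2\otimes\mathbb C^N$, where we allow $N=1$. Put $J_{ij}=\sum_k|\langle i|L_k|j\rangle|^2$. All row and column sums of $J$ are at most $\Lambda$. For continuous $\phi:(0,\infty)\to\mathbb R$, define
\begin{equation}\label{eq:S}
S_\phi(\omega)=\sum_{i,j}J_{ij}\,\omega_j\,\phi(\omega_i/\omega_j)
=\sum_k\big\langle L_k\omega^{1/2},\phi(\Delta_\omega)(L_k\omega^{1/2})\big\rangle ,
\end{equation}
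where $\Delta_\omega X=\omega X\omega^{-1}$ and $\langle X,Y\rangle=\tr X^\dagger Y$. The function $S_\phi$ is continuous and homogeneous of degree one. On the ancilla, $c=S_{\ln}$ and $v=S_{\ln^2}$.

The next lemma is a case of Petz's monotonicity of quasi-entropies \cite{Petz}. We recall its proof.

\begin{lem}\label{lem:petz}
If $\phi$ is operator concave, then $S_\phi(\omega)\le S_\phi(\tr_S\omega)$.
\end{lem}
\begin{proof}
Let $\sigma=\tr_S\omega$. The map $\mathcal J:X\sigma^{1/2}\mapsto(X\otimes\id_N)\omega^{1/2}$ is an isometry. Moreover $\mathcal J^\dagger\Delta_\omega\mathcal J=\Delta_\sigma$, since both quadratic forms take the value $\tr(\sigma XX^\dagger)$ at $X\sigma^{1/2}$. The operator Jensen inequality \cite[Chapter~V]{Bhatia} gives $\mathcal J^\dagger\phi(\Delta_\omega)\mathcal J\le\phi(\Delta_\sigma)$. Evaluate this at $\ell_k\sigma^{1/2}$ and sum over $k$.
\end{proof}

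\begin{lem}\label{lem:max}
The function $c$ has a positive maximum over the invertible states, and it is attained at exactly one state $\sigma_*$.
\end{lem}
\begin{proof}
For $u_0=e_0$ and $p<1/2$ we have $c=\beta p\gamma>0$. In general $c\le\Lambda p\beta$, which tends to $0$ with $p$. Hence a positive maximum exists.

The functions $\kappa_y(r)=\frac1{1+y}-\frac1{r+y}$, $y>0$, are operator concave, and $\int_0^\infty\kappa_y(r)\,dy=\ln r$. Let $\sigma,\sigma'$ be maximizers and let $\bar\sigma$ be their midpoint. Lemma~\ref{lem:petz}, applied to $\frac12\sigma\otimes\kb00+\frac12\sigma'\otimes\kb11$, gives
\[
\tfrac12S_{\kappa_y}(\sigma)+\tfrac12S_{\kappa_y}(\sigma')\le S_{\kappa_y}(\bar\sigma).
\]
Integrating in $y$, we see that $\bar\sigma$ is a maximizer and that equality holds for every $y$. For a state with $c>0$, the rational function $y\mapsto S_{\kappa_y}$ has exactly one pole in $(-\infty,-1)$. This pole is at $-e^\beta$ and has residue $-p\gamma_\downarrow<0$. Therefore $\sigma,\sigma',\bar\sigma$ have the same $\beta$, and their Bloch vectors have the same length. Since a ball is strictly convex, $\sigma=\sigma'$.
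\end{proof}

\begin{definition}
We set $C=c(\sigma_*)>0$, $V=v(\sigma_*)>0$ and, for $s\in\mathbb R$,
\[
t_N(s)=\frac{\ln N}{C}+s\sqrt{\frac{V\ln N}{C^3}} .
\]
\end{definition}

To bring out $V$ we perturb the logarithm in both directions. For $0<|\eta|\le1/2$ let
\[
E_\eta(y)=\frac{e^{\eta y}-1}{\eta},\qquad
\phi_\eta(r)=E_\eta\big(\ln(r+\eta^2)\big)=\frac{(r+\eta^2)^\eta-1}{\eta}.
\]
For either sign of $\eta$, the function $\phi_\eta$ is increasing and operator concave on $[0,\infty)$ \cite[Chapter~V]{Bhatia}.

\begin{lem}\label{lem:tilt}
As $\eta\to0$, uniformly in $N$ and in $\omega>0$,
\[
S_{\phi_\eta}(\omega)\le\Big(C+\frac{\eta V}{2}+o(\eta)\Big)\tr\omega .
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:petz} and homogeneity, it suffices to treat a state $\sigma$ of the ancilla. We have $\phi_\eta(r)\le\phi_\eta(1)=O(\eta^2)$ for $r\le1$. Since $E_\eta\le E_{1/2}$, we also have $\phi_\eta(r)\le2\sqrt{r+1}$ for all $r$. Hence $S_{\phi_\eta}(\sigma)\le2\Lambda\sqrt p+O(\eta^2)$, which settles the states with $2\Lambda\sqrt p<C/2$.

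The remaining states, together with $\sigma_*$, form a compact set of invertible states. On this set $S_{\phi_\eta}=c+\frac\eta2v+O(\eta^2)$. Let $\sigma_\eta$ maximize $c+\frac\eta2v$ there. By Lemma~\ref{lem:max}, $\sigma_\eta\to\sigma_*$. The maximum is thus at most $C+\frac\eta2v(\sigma_\eta)=C+\frac\eta2V+o(\eta)$.
\end{proof}

\section{Arbitrary Hamiltonians: a lower bound on the time}\label{sec:lower}

By Lemma~\ref{lem:petz}, the entropy of the composite system decreases at rate at most $C$. This controls the mean of $\ln\rho$, whereas the fidelity depends on its upper tail. We therefore follow $\tr[\rho f(\ln\rho)]$ for a slowly varying step function $f$. The idea is to split $f'$ into two positive weights and to apply Lemma~\ref{lem:tilt} with opposite signs of $\eta$. The scalar inequality that permits this is proved in Appendix~\ref{app:scalar}.

\begin{lem}\label{lem:scalar}
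Let $\theta>0$ be sufficiently small, and let $f$ be a smooth function on $\mathbb R$ with
\begin{equation}\label{eq:slow}
0<f'\le\theta,\qquad |f''|\le\tfrac\theta2f',\qquad|f'''|\le\theta^2f',\qquad|f''''|\le\theta^3f'.
\end{equation}
Set $G=f+f'$ and $w_\pm=\frac12(f'\pm f''/\theta)>0$. Then, for all $x,z\in\mathbb R$,
\[
G(x+z)-G(x)\le\sum_\pm w_\pm(x)\,\phi_{\pm\theta}\Big(e^z\frac{w_\pm(x+z)}{w_\pm(x)}\Big)+K\theta^3\big(|\ln\theta|^3+e^z\big).
\]
\end{lem}

\begin{theorem}\label{thm:lower}
Assume (D) and fix $s\in\mathbb R$. Let $\rho$ solve \eqref{eq:GKSL} with any locally integrable Hamiltonian $H(\cdot)$ and with $\rho(0)=\id_{2N}/(2N)$. Then
\[
\sup_{0\le t\le t_N(s)}F(t)\le\Phi(s)+o(1)\qquad(N\to\infty),
\]
uniformly in $H(\cdot)$ and $\psi_*$.
\end{theorem}
\begin{proof}
Fix $a,b>0$, and put $T=t_N(s)$ and $\theta=b/\sqrt{\ln N}$. Let $\Theta(y)=(1+e^{-y/2})^{-1}$ and
\[
f_t(x)=\mathbb E\,\Theta\Big(a+\theta\big(x+C(T-t)+\sqrt{V(T-t)}\,\xi\big)\Big),\qquad0\le t\le T .
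\]
Then
\begin{equation}\label{eq:heat}
\partial_tf_t+Cf_t'+\tfrac V2f_t''=0 .
\end{equation}
From $\Theta'=\frac12\Theta(1-\Theta)$ one gets $|\Theta''|\le\Theta'/2$ and $|\Theta'''|,|\Theta''''|\le\Theta'/4$. So every $f_t$ satisfies \eqref{eq:slow}. Let $G$ and $w_\pm$ be the corresponding functions.

The state $\rho(t)$ is invertible, because it dominates the solution of \eqref{eq:GKSL} with the terms $L_k\rho L_k^\dagger$ removed. Hence $\Psi(t)=\tr[\rho(t)f_t(\ln\rho(t))]$ is absolutely continuous. Let $\lambda_j=e^{x_j}$ be the eigenvalues of $\rho(t)$, and compute $J_{ij}$ in its eigenbasis. The derivative of $\lambda f_t(\ln\lambda)$ in $\lambda$ is $G(\ln\lambda)$. As $G(\ln\rho)$ commutes with $\rho$, the Hamiltonian drops out, and for almost every $t$
\[
\dot\Psi=\sum_j\lambda_j\,\partial_tf_t(x_j)+\sum_{i,j}J_{ij}\lambda_j\big(G(x_i)-G(x_j)\big).
\]
Set $\omega_\pm=\rho\,w_\pm(\ln\rho)$. Apply Lemma~\ref{lem:scalar} with $x=x_j$ and $z=x_i-x_j$, noting that $\sum_{i,j}J_{ij}\lambda_j$ and $\sum_{i,j}J_{ij}\lambda_i$ are at most $\Lambda$. Then apply Lemma~\ref{lem:tilt}. The double sum is at most
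\begin{align*}
\sum_\pm S_{\phi_{\pm\theta}}(\omega_\pm)+O(\theta^3|\ln\theta|^3)
&\le\sum_\pm\Big(C\pm\frac{\theta V}2+o(\theta)\Big)\tr\omega_\pm+o(\theta^2)\\
&=\sum_j\lambda_j\Big(Cf_t'(x_j)+\frac V2f_t''(x_j)\Big)+o(\theta^2),
\end{align*}
where we used $\tr\omega_\pm\le\theta$. By \eqref{eq:heat}, $\dot\Psi\le o(\theta^2)$ uniformly. Since $T\theta^2$ is bounded, for all $t\le T$
\begin{equation}\label{eq:Psiup}
\Psi(t)\le f_0(-\ln 2N)+o(1)=\mathbb E\,\Theta\Big(a+b\sqrt{V/C}\,(s+\xi)\Big)+o(1).
\end{equation}

It remains to compare $\Psi$ with $F$. For $u\ge0$, Chebyshev's inequality gives
\[
\mathbb P\big(Cu+\sqrt{Vu}\,\xi<-1/\theta\big)\le\frac{Vu}{(Cu+1/\theta)^2}\le\frac{V\theta}{4C}.
\]
Thus $f_t(x)\ge\Theta(a-2)(1-O(\theta))$ whenever $x\ge-1/\theta$. The fidelity is the expectation of a projector of rank two, so it is at most the sum of the two largest $\lambda_j$. The eigenvalues with $x_j\ge-1/\theta$ therefore have total mass at least $F(t)-2e^{-1/\theta}$. It follows that
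\[
\Psi(t)\ge\Theta(a-2)F(t)-o(1).
\]
Combine this with \eqref{eq:Psiup}, and let $N$, then $b$, then $a$ tend to infinity. The resulting bound on $F$ is $\mathbb P(s+\xi>0)=\Phi(s)$.
\end{proof}

\begin{remark}
The theorem also covers switchable noise as in \cite{BWS}, where $\mathcal D$ is multiplied by a control $u(t)\in[0,1]$. It suffices to replace $f_t$ by $f_{\int_0^tu}$ in the proof.
\end{remark}

\section{A static coupling that attains the bound}\label{sec:upper}

From now on $p,\beta,u_0,u_1,\gamma_\uparrow,\gamma_\downarrow$ refer to $\sigma_*$, and $q=e^\beta>1$. To extract entropy at rate $C$, the coupling has to hold the ancilla in the state $\sigma_*$. We arrange this by cutting $\mathbb C^N$ into levels whose dimensions grow by the factor $q$. A strong coupling mixes the states of level $n$ with ancilla $u_0$ and those of level $n-1$ with ancilla $u_1$, so the two ancilla states occur in the ratio $q:1$. The noise then makes $n$ perform a biased random walk towards $0$.

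\subsection{Levels and shells}

There are integers $1=d_0=d_1\le d_2\le\dots\le d_{M-1}$, with sum $N$, such that the ratios $p_n=d_{n-1}/(d_{n-1}+d_n)$ satisfy
\begin{equation}\label{eq:dims}
M=\frac{\ln N}{\beta}+O(1),\qquad
\frac1K\le p_n\le\frac12,\qquad|p_n-p|\le Kq^{-n}\qquad(1\le n<M).
\end{equation}
Indeed, fix $N_*\ge2$ with $N_*(q-1)\ge2$ and $N_*(q-1)^2\ge2$. If $N<qN_*$, take all $d_n=1$. Otherwise write $N=xq^m$ with $m$ an integer and $N_*\le x<qN_*$. Take $\lceil x\rceil$ ones, followed by the numbers $\lceil xq^j\rceil-\lceil xq^{j-1}\rceil$ for $1\le j\le m$. These differ from $x(q-1)q^{j-1}$ by less than $1$, which gives all the claims. We also set $p_0=0$ and $p_M=1$.

By the Lanczos procedure, restarted whenever it reaches an invariant subspace, there is an orthonormal basis $\psi_0=\psi_*,\psi_1,\dots,\psi_{N-1}$ in which $h_S$ is tridiagonal. Cut it into consecutive groups of sizes $d_n$. Their spans are the \emph{levels} $\mathcal S_n$, with projectors $P_n$. In particular $\mathcal S_0=\mathbb C\psi_0$ and $\mathcal S_1=\mathbb C\psi_1$. Put $\mathcal S_{-1}=\mathcal S_M=\{0\}$.

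To each level we attach a basis of the ancilla and the transition rates in that basis:
\[
(u_0^n,u_1^n,\gamma_\uparrow^n,\gamma_\downarrow^n)=
\begin{cases}(e_0,e_1,0,\gamma)&n=0,\\(u_0,u_1,\gamma_\uparrow,\gamma_\downarrow)&n\ge1.\end{cases}
\]
The composite space is the orthogonal sum of the \emph{shells}
\[
\mathcal E_n=(u_0^n\otimes\mathcal S_n)\oplus(u_1^{n-1}\otimes\mathcal S_{n-1}),\qquad0\le n\le M .
\]
Let $\Pi_n$ project onto $\mathcal E_n$, and let $Q_n$ project onto its second summand, so that $\tr Q_n=p_n\tr\Pi_n$. The shell $\mathcal E_0$ is spanned by $\Omega=e_0\otimes\psi_*$. Define the parity
\[
Z=\sum_{n=0}^M(-1)^n\Pi_n=\sum_{n=0}^{M-1}(-1)^n\big(\kb{u_0^n}{u_0^n}-\kb{u_1^n}{u_1^n}\big)\otimes P_n .
\]
It satisfies $\tr_AZ=0$. We call an operator \emph{even} if it commutes with $Z$ and \emph{odd} if it anticommutes with $Z$.

\subsection{Construction of the coupling}

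We need two known facts on matrices. The first is a form of the spectral tetris construction \cite{CFMWZ}, and the second is due to Fong \cite{Fong}. Appendix~\ref{app:matrices} contains short proofs.

\begin{lem}\label{lem:tetris}
Let $Q$ be an orthogonal projector of rank $\varpi D$ on $\mathbb C^D$, with $0<\varpi\le1/2$. There are at most $\lceil1/\varpi\rceil+3$ orthogonal projectors $R_j$, with sum $\id_D$, such that $R_jQR_j=\varpi R_j$ for all $j$.
\end{lem}

\begin{lem}\label{lem:fong}
Every traceless Hermitian matrix $X$ equals $[A,A^\dagger]$ for some $A$ with $\|A\|^2\le2\|X\|$.
\end{lem}

For $1\le n<M$, apply Lemma~\ref{lem:tetris} to $Q_n$ on $\mathcal E_n$. By \eqref{eq:dims}, we get at most $K$ projectors $R_{n,1},R_{n,2},\dots$ with
\begin{equation}\label{eq:flat}
\sum_jR_{n,j}=\Pi_n,\qquad R_{n,j}Q_nR_{n,j}=p_nR_{n,j}.
\end{equation}
Let $B_n$ be $\sum_jjR_{n,j}$ minus the multiple of $\Pi_n$ that makes it traceless. Put $B=\sum_{n=1}^{M-1}B_n$, so that $\|B\|\le K$. This operator provides the mixing inside each shell.

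A multiple of $B$ cannot serve as the coupling, since $\tr_AB$ need not vanish. We compute this partial trace. By \eqref{eq:flat}, $\tr(B_nQ_n)=p_n\tr B_n=0$. So the compressions of $B_n$ to both summands of $\mathcal E_n$ are traceless. The blocks between the two summands have the ancilla factor $\kb{u_0^n}{u_1^{n-1}}$ or its adjoint, which is traceless for $n\ge2$. Therefore
\begin{equation}\label{eq:trB}
\tr_AB=\sum_nX_n+\big(b_{10}\kb{\psi_1}{\psi_0}+\hc\big),
\end{equation}
where $X_n$ is a traceless Hermitian operator on $\mathcal S_n$, and $\|X_n\|,|b_{10}|\le K$. As $d_0=d_1=1$, we have $X_0=X_1=0$.

We generate the part $\sum X_n$ as a second-order effect of admissible terms. By Lemma~\ref{lem:fong}, choose $A_n$ on $\mathcal S_n$ with $[A_n,A_n^\dagger]=(-1)^nX_n$ and $\|A_n\|\le K$. Set
\[
W=\sum_{n\ge2}\kb{u_0}{u_1}\otimes A_n+\hc
\]
Then $W$ is odd, $\|W\|\le K$, and
\begin{equation}\label{eq:trW}
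\tr_AW=0,\qquad\tr_A(ZW^2)=\sum_{n\geq 2}(-1)^n[A_n,A_n^\dagger]=\sum_nX_n .
\end{equation}

The link between $\psi_0$ and $\psi_1$ needs a separate term. Note that $\langle e_1|u_1\rangle\ne0$, since otherwise $\gamma_\downarrow=0$ by \eqref{eq:dark}, contradicting $C>0$. Let $h_{10}=\langle\psi_1|h_S|\psi_0\rangle$. For a parameter $g\ge\mu$, put
\[
h'=h_S-\big(h_{10}\kb{\psi_1}{\psi_0}+\hc\big),\qquad
H_{\rm b}=\frac{2h_{10}-g\,b_{10}}{\langle e_1|u_1\rangle}\,\kb{u_1}{e_1}\otimes\kb{\psi_1}{\psi_0}+\hc
\]
Our Hamiltonian is
\begin{equation}\label{eq:Hg}
H_g=\frac{g^3}{2}Z+g^2W+g\,(B-ZW^2)+\id_2\otimes h'+H_{\rm b}.
\end{equation}
By \eqref{eq:trB} and \eqref{eq:trW}, $\tr_AH_g=2h_S$. So $H_g$ is admissible, and $\|H_g\|\le Kg^3$.

The operators $W$, $B$, $H_{\rm b}$ and $L_k$ annihilate $\Omega$, and $\Omega$ is an eigenvector of $Z$ and of $\id_2\otimes h'$. Hence $\kb\Omega\Omega$ is an equilibrium. Moreover $F_\Omega(t)=\langle\Omega|\rho(t)|\Omega\rangle$ satisfies
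\begin{equation}\label{eq:mono}
F_\Omega\le F,\qquad\dot F_\Omega=\sum_k\langle\Omega|L_k\rho L_k^\dagger|\Omega\rangle\ge0 .
\end{equation}

\subsection{Reduction to a birth and death chain}

For a real function $\varphi$ on $\{0,\dots,M\}$, write
\[
\hat\varphi=\sum_n\varphi(n)\Pi_n,\qquad\nabla\varphi(n)=\varphi(n+1)-\varphi(n),\qquad\|\nabla\varphi\|=\max_{0\le n<M}|\nabla\varphi(n)| .
\]
Consider the Markov chain on $\{0,\dots,M\}$ that is absorbed at $0$ and jumps from $n\ge1$ to $n\pm1$ at the rates
\[
r_n^+=(1-p_n)\gamma_\uparrow,\qquad r_n^-=p_n\gamma_\downarrow^{n-1}.
\]
Note that $r_M^+=0$. Its generator is $\mathcal G\varphi(n)=r_n^+\nabla\varphi(n)-r_n^-\nabla\varphi(n-1)$, with $\mathcal G\varphi(0)=0$.

We compare \eqref{eq:GKSL} with this chain by means of a Schrieffer--Wolff transformation \cite{SW} and a perturbed test function \cite{Kurtz}. The essential feature of the estimates is that they are uniform in $N$. The operator $ZW$ is anti-Hermitian, so $U=e^{ZW/g}$ is unitary, and $U\Omega=\Omega$. The state $\tilde\rho=U\rho U^\dagger$ evolves with $\tilde H=UH_gU^\dagger$ and $\tilde L_k=UL_kU^\dagger$. Its generator in the Heisenberg picture is
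\begin{equation}\label{eq:heis}
\tilde{\mathcal L}^*X=\ii[\tilde H,X]+\frac12\sum_k\Big(\tilde L_k^\dagger[X,\tilde L_k]+[\tilde L_k^\dagger,X]\tilde L_k\Big).
\end{equation}

\begin{proposition}\label{prop:corrector}
For $g\ge\mu$ there is a linear map $\varphi\mapsto Y\varphi$, with Hermitian values, such that
\[
\|Y\varphi\|\le\frac Kg\|\nabla\varphi\|,\qquad
\big\|\tilde{\mathcal L}^*(\hat\varphi+Y\varphi)-\widehat{\mathcal G\varphi}\big\|\le\frac{K\mu}{g}\|\nabla\varphi\| .
\]
\end{proposition}
\begin{proof}
Call $X^{(d)}=\sum_n\Pi_{n+d}X\Pi_n$ the part of degree $d$ of an operator $X$; it satisfies $\|X^{(d)}\|\le\|X\|$. The norm $\tn X=\sum_d(1+|d|)\|X^{(d)}\|$ is submultiplicative, is invariant under adjoints and dominates $\|X\|$. It also satisfies
\begin{equation}\label{eq:lip}
\|[X,\hat\varphi]\|\le\tn X\,\|\nabla\varphi\| .
\end{equation}
The operators $Z$ and $B$ have degree $0$. The operators $W$ and $H_{\rm b}$ have degrees $\pm1$, and $L_k$ has degrees $0,\pm1$. Since $h_S$ is tridiagonal and $h'$ does not link $\mathcal S_0$ to $\mathcal S_1$, the operator $\id_2\otimes h'$ also has degrees $0,\pm1$. For all these operators, $\tn X\le5\|X\|$.

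\emph{The transformed operators.} Write $\ad=[ZW,\cdot\,]$ and expand $UXU^\dagger=\sum_jg^{-j}\ad^j(X)/j!$ in the norm $\tn\cdot$. This gives $\tn{\tilde L_k-L_k}\le K/g$. We have $\ad Z=-2W$ and $\ad W=2ZW^2$. In the transform of the first three terms of \eqref{eq:Hg}, the coefficients of $g^2$ and of $g$ are therefore
\[
\tfrac12\ad Z+W=0,\qquad\tfrac14\ad^2Z+\ad W+B-ZW^2=B .
\]
The coefficient of $g^0$ is $\frac1{12}\ad^3Z+\frac12\ad^2W+\ad(B-ZW^2)$, which is odd and $O(1)$. The rest of the series is $O(1/g)$. Conjugation changes $\id_2\otimes h'$ by $O(\mu/g)$. It leaves $H_{\rm b}$ unchanged, because $H_{\rm b}$ is supported on $\mathbb C^2\otimes(\mathcal S_0\oplus\mathcal S_1)$, where $U$ is the identity. Hence
\[
\tilde H=\frac{g^3}2Z+gB+H_0+H_1+H_2 ,
\]
with three Hermitian remainders: $H_0$ has degree $0$ and $\|H_0\|\le\mu$; $H_1$ is odd and $\tn{H_1}\le Kg$; and $\tn{H_2}\le K\mu/g$. From \eqref{eq:heis} and \eqref{eq:lip} we obtain
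\begin{equation}\label{eq:Lphi}
\tilde{\mathcal L}^*\hat\varphi=\ii[H_1,\hat\varphi]+\mathcal D^*\hat\varphi+O\big(\mu\|\nabla\varphi\|/g\big),
\end{equation}
where $\mathcal D^*$ is the adjoint of $\mathcal D$.

\emph{The dissipative term.} We have $\hat\varphi=\sum_{n<M}\big(\varphi(n)\id_2+\nabla\varphi(n)\kb{u_1^n}{u_1^n}\big)\otimes P_n$, and so
\[
\mathcal D^*\hat\varphi=\sum_{n<M}\nabla\varphi(n)\,\mathcal D_A^*\big(\kb{u_1^n}{u_1^n}\big)\otimes P_n .
\]
In the basis $u_0^n,u_1^n$, the ancilla factor has diagonal entries $\gamma_\uparrow^n$ and $-\gamma_\downarrow^n$. The off-diagonal entries contribute an odd operator $X_{\rm o}$ with $\|X_{\rm o}\|\le K\|\nabla\varphi\|$. Thus
\begin{equation}\label{eq:Dphi}
\mathcal D^*\hat\varphi=\widehat{\mathcal G\varphi}+X_{\rm e}+X_{\rm o},\qquad
X_{\rm e}=-\sum_{n=1}^{M-1}\big(\gamma_\uparrow\nabla\varphi(n)+\gamma_\downarrow^{n-1}\nabla\varphi(n-1)\big)(Q_n-p_n\Pi_n).
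\end{equation}

\emph{The correctors.} By \eqref{eq:flat}, $R_{n,j}X_{\rm e}R_{n,j}=0$. Define
\[
Y_{\rm e}=\frac{\ii}{g}\sum_n\sum_{j\ne l}\frac{R_{n,j}X_{\rm e}R_{n,l}}{j-l},\qquad
Y_{\rm o}=\frac{\ii}{g^3}\,Z\Big(X_{\rm o}+\ii[H_1,\hat\varphi+Y_{\rm e}]\Big).
\]
The operator $Y_{\rm e}$ is Hermitian of degree $0$. Each shell contributes at most $K$ terms to it, so $\|Y_{\rm e}\|\le K\|\nabla\varphi\|/g$. The expression in parentheses in $Y_{\rm o}$ is Hermitian and odd, with norm at most $Kg\|\nabla\varphi\|$. So $Y_{\rm o}$ is Hermitian and $\|Y_{\rm o}\|\le K\|\nabla\varphi\|/g^2$. By construction,
\[
\ii\Big[\frac{g^3}2Z+gB,Y_{\rm e}\Big]=-X_{\rm e},\qquad
\ii\Big[\frac{g^3}2Z,Y_{\rm o}\Big]=-X_{\rm o}-\ii[H_1,\hat\varphi+Y_{\rm e}] .
\]
Put $Y\varphi=Y_{\rm e}+Y_{\rm o}$ and use \eqref{eq:Lphi} and \eqref{eq:Dphi}. What remains of $\tilde{\mathcal L}^*(\hat\varphi+Y\varphi)-\widehat{\mathcal G\varphi}$ is the error in \eqref{eq:Lphi}, the dissipative part of $\tilde{\mathcal L}^*Y\varphi$, and
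\[
\ii[H_0+H_2,Y_{\rm e}]+\ii[gB+H_0+H_1+H_2,Y_{\rm o}] .
\]
Since $g\ge\mu\ge1$, each of these is $O(\mu\|\nabla\varphi\|/g)$.
\end{proof}

Let $\tau_n$ be the absorption time of the chain started at $n$. As the chain moves by unit steps, we can realize these times as $\tau_n=\vartheta_1+\dots+\vartheta_n$, where the $\vartheta_j$ are independent and $\vartheta_j$ is the passage time from $j$ to $j-1$. The following lemma is proved in Appendix~\ref{app:chain}.

\begin{lem}\label{lem:chain}
We have $\mathbb E\vartheta_n\le K$ for all $n$. For every $s\in\mathbb R$, $\mathbb P(\tau_M\le t_N(s))\to\Phi(s)$ as $N\to\infty$.
\end{lem}

\begin{proposition}\label{prop:compare}
Let $g\ge\mu$ and $0<\nu\le T$. Every solution of \eqref{eq:GKSL} with $H=H_g$ satisfies
\[
F_\Omega(T)\ge\mathbb P(\tau_M\le T-\nu)-\frac{K\mu(1+T)}{g\,\nu}.
\]
\end{proposition}
\begin{proof}
Let $\chi$ be a nonincreasing $C^1$ function that equals $1$ on $(-\infty,T-\nu]$ and $0$ on $[T,\infty)$, with $|\chi'|\le2/\nu$. Put $\varphi_t(n)=\mathbb E\,\chi(t+\tau_n)$. Then $\varphi_T=0$, and $\varphi_0(n)\ge\mathbb P(\tau_M\le T-\nu)$ for all $n$. Lemma~\ref{lem:chain} gives $\|\nabla\varphi_t\|\le K/\nu$, and clearly $\|\nabla\partial_t\varphi_t\|\le4/\nu$. Conditioning on the first jump shows that $\partial_t\varphi_t+\mathcal G\varphi_t$ vanishes at every $n\ge1$. At $n=0$ it equals $\chi'(t)$. By Proposition~\ref{prop:corrector},
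\[
\frac{d}{dt}\tr\big[\tilde\rho(t)(\hat\varphi_t+Y\varphi_t)\big]=\chi'(t)F_\Omega(t)+O\Big(\frac{\mu}{g\nu}\Big).
\]
Integrating over $[0,T]$ and using $\|Y\varphi_0\|\le K/(g\nu)$, we get
\[
\int_0^T|\chi'(t)|F_\Omega(t)\,dt\ge\mathbb P(\tau_M\le T-\nu)-\frac{K\mu(1+T)}{g\nu}.
\]
By \eqref{eq:mono}, the integral is at most $F_\Omega(T)$.
\end{proof}

\subsection{The optimal time}

\begin{theorem}\label{thm:upper}
Assume (D). There is a constant $K_0\ge1$, depending only on the noise, with the following property. For all $N\ge2$, $h_S$, $\psi_*$ and $g\ge K_0(1+\|h_S\|)$, the Hamiltonian $H_g$ is admissible, has norm at most $K_0g^3$, and makes $\kb{e_0}{e_0}\otimes\kb{\psi_*}{\psi_*}$ globally asymptotically stable. For every initial state:
\begin{enumerate}
\item[(i)] $1-F(t)\le2^{-\lfloor t/(K_0\ln N)\rfloor}$ for all $t\ge0$;
\item[(ii)] $F\big((1+\delta)C^{-1}\ln N\big)\ge1-K_0(1+\|h_S\|)/(g\delta)-o(1)$ for each fixed $\delta\in(0,1)$;
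\item[(iii)] if $g\ge(1+\|h_S\|)(\ln N)^{2/3}$, then $F(t_N(s))\ge\Phi(s)-o(1)$ for each fixed $s\in\mathbb R$.
\end{enumerate}
The terms $o(1)$ tend to $0$ as $N\to\infty$, uniformly in $h_S$, $\psi_*$, $g$ and the initial state.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:compare} with $\nu=1+4\,\mathbb E\tau_M$ and $T=2\nu$. By Lemma~\ref{lem:chain} and \eqref{eq:dims}, $T\le K\ln N$. Markov's inequality gives $F_\Omega(T)\ge\frac34-K\mu/g\ge\frac12$ for every initial state, if $K_0$ is large. Let $\mathcal L^*$ be the Heisenberg generator of \eqref{eq:GKSL}. The positive operator $e^{T\mathcal L^*}(\id-\Pi_0)$ then has norm at most $\frac12$. It annihilates $\Omega$, because $\kb\Omega\Omega$ is an equilibrium. Hence it is at most $\frac12(\id-\Pi_0)$. Iterating and using \eqref{eq:mono}, we find
\[
1-F_\Omega(t)\le2^{-\lfloor t/T\rfloor}\big(1-F_\Omega(0)\big).
\]
This proves global asymptotic stability and (i).

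For (ii), take $T=(1+\delta)C^{-1}\ln N$ and $\nu=\frac\delta2C^{-1}\ln N$. Then $\mathbb P(\tau_M\le T-\nu)\to1$ by Lemma~\ref{lem:chain}.

For (iii), take $T=t_N(s)$ and $\nu=(\ln N)^{5/12}$. The error in Proposition~\ref{prop:compare} is at most of order $(\ln N)^{-1/12}$. Since $\nu=o(\sqrt{\ln N})$, Lemma~\ref{lem:chain} gives $\mathbb P(\tau_M\le T-\nu)\to\Phi(s)$. The chain depends only on $N$ and on the noise, which yields the uniformity.
\end{proof}

By (ii), if $\|h_S\|$ stays bounded, a coupling whose norm is bounded independently of $N$ already reaches any fixed fidelity below $1$ within a factor $1+\delta$ of the time $C^{-1}\ln N$, for large $N$. Part (iii) and Theorem~\ref{thm:lower} together solve problem \textbf{(T)} to second order.

\begin{theorem}\label{thm:main}
Assume (D) and fix $\varepsilon\in(0,1)$. As $N\to\infty$, uniformly in $h_S$ and $\psi_*$, both $T_N(\varepsilon)$ and $T_N^{\rm td}(\varepsilon)$ are equal to
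\[
\frac{\ln N}{C}+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{V\ln N}{C^3}}+o\big(\sqrt{\ln N}\big).
\]
One sequence of stabilizing Hamiltonians, of norm $O\big((1+\|h_S\|)^3\ln^2N\big)$, attains this for all $\varepsilon$. It satisfies $\min_{\rho(0)}F(t_N(s))\to\Phi(s)$ for every $s\in\mathbb R$.
\end{theorem}
\begin{proof}
For $N\ge3$, use $H_g$ with $g=K_0\mu(\ln N)^{2/3}$. Let $s<\Phi^{-1}(1-\varepsilon)<s'$. Theorems~\ref{thm:lower} and~\ref{thm:upper}(iii) give $t_N(s)\le T_N^{\rm td}(\varepsilon)\le T_N(\varepsilon)\le t_N(s')$ for large $N$. The last assertion follows from the same two theorems.
\end{proof}

\section{Examples}\label{sec:example}

Suppose that the noise acts on the Bloch vector, normalized to the unit ball, by $\dot{\boldsymbol r}=\Gamma\boldsymbol r+\kappa$. The formula $c(\sigma)=\tr[\mathcal D_A(\sigma)\ln\sigma]$ then gives
\[
C=\max_{0<|\boldsymbol r|<1}\frac{\operatorname{artanh}|\boldsymbol r|}{|\boldsymbol r|}\;\boldsymbol r\cdot(\Gamma\boldsymbol r+\kappa).
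\]

Consider the ladder operator $\ell=\sqrt\gamma\,\kb{e_0}{e_1}$, which is the noise used in the example of \cite{C26b}. The function $c$ is invariant under diagonal unitaries, so $\sigma_*$ is diagonal by Lemma~\ref{lem:max}. As $C>0$, we have $u_0=e_0$, and we must maximize $\gamma p\ln\frac{1-p}p$. The critical point satisfies $\beta=1+e^{-\beta}$. Let $\alpha=0.27846\ldots$ be the solution of $\alpha e^\alpha=1/e$. Then
\[
\beta=1+\alpha,\qquad p=\frac{\alpha}{1+\alpha},\qquad C=\gamma\alpha,\qquad V=\gamma\alpha(1+\alpha).
\]
For any pure target state of $n$ qubits, entangled or not, Theorem~\ref{thm:main} reads
\[
\gamma\,T_{2^n}(\varepsilon)=\frac{\ln2}{\alpha}\,n+\frac{\sqrt{(1+\alpha)\ln2}}{\alpha}\,\Phi^{-1}(1-\varepsilon)\sqrt n+o(\sqrt n).
\]
The two coefficients are approximately $2.489$ and $3.381$. In the state $\sigma_*$ the ancilla is excited with probability about $0.218$, and each decay removes $\log_2q\approx1.844$ bits. Adding a dephasing operator, diagonal in $e_0,e_1$, preserves the symmetry and the rates between $e_0$ and $e_1$. Dephasing at any fixed rate therefore changes neither coefficient.

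\section{Conclusions}

Under (D), two numbers attached to the ancilla noise determine, up to $o(\sqrt{\ln N})$, the time needed to stabilize a pure state of a large system at fixed error. A constant coupling attains this time, although the Hamiltonian of the system cannot be modified, and time-dependent Hamiltonians do not shorten it to this order.

We have not determined the next term of the expansion, nor the smallest coupling norm compatible with the first two. Our coupling acts on the whole system, and the optimal time under a locality constraint is also left open. Theorem~\ref{thm:lower} remains a valid lower bound in that case.

\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

By \eqref{eq:slow}, $f'/4\le w_\pm\le\theta$, $|w_\pm'|\le3\theta w_\pm$ and $|w_\pm''|\le4\theta^2w_\pm$. Put $z_\pm=z+\ln w_\pm(x+z)-\ln w_\pm(x)$. Below, functions without an argument are evaluated at $x$. We have
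\begin{equation}\label{eq:zpm}
|z_\pm-z|\le3\theta|z|,\qquad w_\pm z_\pm=(w_\pm+w_\pm')z+O(\theta^3z^2).
\end{equation}
Taylor's formula gives
\[
G(x+z)-G(x)=(f'+f'')z+\tfrac12f''z^2+O\big(\theta^3(z^2+|z|^3)\big).
\]
It also gives $E_{\pm\theta}(y)\ge y\pm\frac\theta2y^2-\theta^2|y|^3$ for $y\ge-1/\theta$. Indeed, the remainder is $\frac16\theta^2e^{\pm\theta y'}y^3$ for some $y'$ between $0$ and $y$. It is nonnegative if $y\ge0$, and $e^{\pm\theta y'}\le e$ otherwise.

Let $z_0=3\ln\theta$, and suppose first that $z\ge z_0$. For small $\theta$ we have $z_\pm\ge-1/\theta$. Using \eqref{eq:zpm} with $w_++w_-=f'$ and $\theta(w_+-w_-)=f''$, we obtain
\[
\sum_\pm w_\pm E_{\pm\theta}(z_\pm)\ge(f'+f'')z+\tfrac12f''z^2-K\theta^3(z^2+|z|^3).
\]
In this range $z^2+|z|^3\le K(|\ln\theta|^3+e^z)$. Hence
\begin{equation}\label{eq:core}
G(x+z)-G(x)\le\sum_\pm w_\pm E_{\pm\theta}(z_\pm)+K\theta^3\big(|\ln\theta|^3+e^z\big).
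\end{equation}
The claim follows, because $E_{\pm\theta}(z_\pm)\le\phi_{\pm\theta}(e^{z_\pm})$.

Now let $z<z_0$. Since $G$ is increasing, $G(x+z)\le G(x+z_0)$, and we apply \eqref{eq:core} at $z_0$. There $z_\pm\le2\ln\theta$ by \eqref{eq:zpm}. So $E_{\pm\theta}(z_\pm)\le\phi_{\pm\theta}(0)\le\phi_{\pm\theta}(r)$ for every $r>0$. The error term at $z_0$ is $O(\theta^3|\ln\theta|^3)$, and the claim follows again. \qed

\section{Proofs of Lemmas~\ref{lem:tetris} and~\ref{lem:fong}}\label{app:matrices}

\begin{proof}[Proof of Lemma~\ref{lem:tetris}]
Split $\{1,\dots,D\}$ into cells of two consecutive indices, taking $\{1\}$ as the first cell if $D$ is odd. To a cell $\mathfrak c$ attach the interval $I_{\mathfrak c}=\bigcup_{i\in\mathfrak c}[(i-1)\varpi,i\varpi]$, of length $\varpi\cdot\#\mathfrak c\le1$. These intervals tile $[0,\varpi D]$. For $r=1,\dots,\varpi D$, define a unit vector $v_r$ by
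\[
v_r(i)=(-1)^{ri}\sqrt{\frac{|I_{\mathfrak c}\cap[r-1,r]|}{\#\mathfrak c}},\qquad i\in\mathfrak c .
\]
Distinct vectors $v_r,v_{r'}$ are both nonzero on a cell only if $|r-r'|=1$ and $\#\mathfrak c=2$. The two contributions of that cell to their scalar product then cancel. So $Q'=\sum_rv_rv_r^\dagger$ is a projector with the same rank as $Q$, and after a change of basis $Q=Q'$.

Its diagonal entries are $|I_{\mathfrak c}|/\#\mathfrak c=\varpi$. If $i<i'$ and $Q'_{ii'}\ne0$, then $(i+1)\varpi>r-1$ and $(i'-2)\varpi<r$ for some $r$. Thus $i'-i<1/\varpi+3$. Take for $R_j$ the coordinate projectors onto the residue classes modulo $\lceil1/\varpi\rceil+3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fong}]
Assume $X\ne0$, and order its eigenvalues one at a time. If the current partial sum is below $\|X\|$ and a nonnegative eigenvalue is left, take one. Otherwise take a negative one. Since the total is zero, this is always possible, and all partial sums $s_j$ lie in $[0,2\|X\|]$. In the corresponding orthonormal eigenbasis $(f_j)$, put $Af_1=0$ and $Af_{j+1}=\sqrt{s_j}\,f_j$. Then $[A,A^\dagger]f_j=(s_j-s_{j-1})f_j=Xf_j$, where $s_0=0$.
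\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Set $r^+=(1-p)\gamma_\uparrow$ and $r^-=p\gamma_\downarrow$. By \eqref{eq:cv}, $r^--r^+=C/\beta>0$ and $r^-+r^+=V/\beta^2$. By \eqref{eq:dims}, $r_n^-\ge1/K$ for $n\ge1$, and $|r_n^\pm-r^\pm|\le Kq^{-n}$ for $2\le n<M$. Conditioning on the first jump gives
\[
\mathbb E\vartheta_M=\frac1{r_M^-},\qquad
\mathbb E\vartheta_n=\frac1{r_n^-}+\frac{r_n^+}{r_n^-}\,\mathbb E\vartheta_{n+1}.
\]
The ratios $r_n^+/r_n^-$ are bounded. Beyond an index that does not depend on $N$, they stay below a fixed number smaller than $1$. Hence $\mathbb E\vartheta_n\le K$.

Let $N$ be large and $k=\lceil M^{1/4}\rceil$. The $\vartheta_n$ with $n\le k$ or $n>M-k$ have total mean $O(M^{1/4})$, so their sum is $o(\sqrt{\ln N})$ in probability. The sum of the others has the law of the passage time from $M-k$ to $k$.

Couple this passage with that of the walk on $\mathbb Z$ with constant rates $r^\pm$, started at $M-k$. While the two processes coincide at a point strictly between $k$ and $M$, they separate at rate at most $Kq^{-k}$. The walk has mean passage time $O(M)$, and it ever reaches $M$ with probability $(r^+/r^-)^k$. The two passage times therefore agree with probability at least $1-KMq^{-k}-(r^+/r^-)^k$, which tends to $1$.

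For the walk, the passage time is a sum of $M-2k=\beta^{-1}\ln N+o(\sqrt{\ln N})$ independent copies of the time needed to descend one step. That time has mean and variance
\[
\frac1{r^--r^+}=\frac\beta C,\qquad\frac{r^-+r^+}{(r^--r^+)^3}=\frac{\beta V}{C^3}.
\]
By the central limit theorem, $(\tau_M-C^{-1}\ln N)/\sqrt{VC^{-3}\ln N}$ converges in law to $\xi$. \qed

\end{document}
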